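# A Deterministic Almost-Logarithmic-Space Algorithm for Approximating Undirected Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that $(1+\epsilon)$-approximates the distance between two nodes of an undirected graph in $2^{O(\log^* n)}\log n\,\log(2/\epsilon)$ bits of working space. Here $n$ is the number of nodes, $0<\epsilon\le1$ is arbitrary, and edge weights are positive integers bounded by a polynomial in $n$. To our knowledge, the best published bound, even for a constant approximation factor, was the $O(\log^2 n)$ of Savitch's exact algorithm. Improving our bound to $o(\log n\log(1/\epsilon))$, for a logspace-computable $\epsilon(n)\ge 1/n$ tending to zero, would improve Savitch's bound for directed reachability.

The algorithm combines two techniques: (i) a procedure that reduces the error of given distance estimates by a constant factor in almost logarithmic space, even in directed graphs, and (ii) a hierarchy of overlay networks, based on the approximate path hitting of Henzinger, Krinninger, and Nanongkai, that can be traversed without being stored. We also show that, for all constants $\epsilon,\delta>0$, a separate deterministic algorithm computes a $(1+\epsilon)$-approximation in polynomial time and $O(n^\delta)$ space.

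## 1 Introduction

A space-bounded graph algorithm may read its input as often as it likes, but has very little memory to write on. The reference point in this area is Savitch's algorithm [Sav70]. It decides directed reachability, and computes exact distances under polynomially bounded weights, in $O(\log^2n)$ space.

Undirected *connectivity* is known to be easier. Its space bound was lowered to $O(\log^{3/2}n)$ by Nisan, Szemerédi, and Wigderson [NSW92], to $O(\log^{4/3}n)$ by Armoni et al. [ATWZ00], to $O(\log n\log\log n)$ by Trifonov [Tri08], and to $O(\log n)$ by Reingold [Rei08]. Exact undirected *distance*, in contrast, is NL-complete, as Tantau showed in his study of logspace optimization [Tan07]. This leaves the question of whether approximate distance behaves like connectivity or like directed reachability.

In other restricted models, approximation brings distances close to connectivity. Henzinger, Krinninger, and Nanongkai [HKN16] showed this deterministically for distributed networks, congested cliques, and streams. They select centers that come close to every long path, and then work on an overlay network of the centers. Their streaming algorithm uses $n^{1+o(1)}$ space. In this paper we take the overlay approach down to almost logarithmic space.

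### 1.1 Our Results

Throughout, input graphs have $n$ nodes and positive integer weights of at most $W=\mathrm{poly}(n)$.

**Theorem 1.1.** *There is a deterministic algorithm that, given such an undirected graph, nodes $s,t$, and $0<\epsilon\le1$, computes a number $\hat d$ with $d(s,t)\le\hat d\le(1+\epsilon)d(s,t)$ in space*
$$2^{O(\log^*n)}\cdot\log n\cdot\log(2/\epsilon).$$

Trying all pairs gives the same bound for approximating eccentricities, radius, and diameter.

A $(1+\epsilon)$-approximation can decide directed reachability within $1/\epsilon$ steps, for which Savitch's algorithm uses $O(\log n\log(1/\epsilon))$ space. Theorem 1.1 is within a factor $2^{O(\log^*n)}$ of this bound (see Section 5.2).

We do not reach $O(\log n)$ space. The algorithm outputs an estimate rather than a path, and we do not show that it runs in polynomial time. Section 5.1 gives a much simpler algorithm with polynomial time and $O(n^\delta)$ space, for constant $\epsilon$ and $\delta$. For comparison, the known polynomial-time algorithms for directed reachability [BBRS98] and exact weighted distance [CDS26] use $n^{1-o(1)}$ space.

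### 1.2 Overview of Techniques

Replacing a graph by an overlay on fewer nodes lengthens paths, because they must detour to the centers. In small space we need nearly $\log n$ successive overlays, and their errors accumulate. The direct remedy is to make only one detour per $\mathrm{polylog}\,n$ edges. Finding subpaths of that length by repeated squaring costs a factor $\log\log n$ in space. We instead build each overlay crudely, and correct it while the overlays above it are already using it.

#### 1.2.1 Refining Estimates

Suppose all distances are known within a factor $e^\gamma$. A midpoint for a pair $y,z$ then only has to be sought among the points that look nearly optimal, and it can be named by its position in their list. If the list is long, then either many of its points are almost interchangeable, so that a usable one appears early, or the lists for short subpaths are much shorter. The lengths of the names therefore telescope. This reduces a problem about paths of $\beta$ edges to problems about paths of $\log\beta$ edges. Telescoping logarithms of volumes is familiar from metric embeddings [FRT04]; our volumes count nearly optimal points instead of points in balls.

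These subproblems feed into one another. Solving each accurately before starting the next would be too expensive. We let them all converge together, in a pipeline reminiscent of Cole's merge sort [Col88]. Each subproblem limits how fast its input may change, so that its previous answer remains a good estimate.

#### 1.2.2 Overlays That Are Not Stored

We use a Thorup–Zwick hierarchy of centers [TZ05, TZ06], together with approximate path hitting [HKN16]. Each overlay is needed only where its degree is small. As in [Rei08], an edge is crossed in place, leaving only a return port on the stack. The ranges of levels on which an overlay depends grow geometrically, much as in the spanning tree algorithm of Chong, Han, and Lam [CHL01].

Finding overlay edges is again a distance problem, now for paths of polylogarithmically many edges. Each such reduction loses a constant factor in space, which accounts for the factor $2^{O(\log^*n)}$.

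### 1.3 Organization

Section 2 describes the model and two tools. Section 3 gives the refinement procedure, and Section 4 proves Theorem 1.1. Section 5 treats polynomial time and the dependence on $\epsilon$.

## 2 Preliminaries

### 2.1 Notation

We write $d(u,v)$ for distance, $d(u,A)$ for the distance to a set (infinite if $A=\emptyset$), and $B(u,\rho)$ for the closed ball of radius $\rho$. The *$\beta$-hop distance* is the least weight of a walk with at most $\beta$ edges. Logarithms have base 2.

### 2.2 Model

The input is read-only. A procedure may call other procedures, supplied to it as its *inputs*. Its *overhead* is the largest number of bits it keeps on the stack, excluding those kept by its inputs. Overheads add along a chain of calls.

There is also one scratch tape of $O(\log n)$ bits, whose content does not survive a call and with which the whole stack can be read. Frames need no pointers to each other: we mark each call as a call to a subroutine or to an input, and find the frame that supplied an input by matching these marks.

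Numbers are rational and are requested one bit at a time. Iterated sums, iterated products, quotients, and comparisons are computable in logarithmic space [CDL01]. On $2^{O(w)}$ numbers of $2^{O(w)}$ bits they thus have overhead $O(w)$.

A *port graph* is a weighted undirected multigraph in which the edges at each node carry distinct port numbers. Nodes have labels, which need not be distinct. The graph is accessed through a *walker* standing at a node. Given a port, we can ask for the weight of its edge, or cross the edge and receive the port at the other end. Unused ports are reported as such. The current label is computed on the scratch tape.

Graphs derived from a port graph share its walker, so only one node name is stored. With $w$-bit ports, we can cross $O(1)$ edges, read one bit of a label or weight, and return, holding only $O(w)$ bits and the position of that bit.

### 2.3 Toolkit

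The first tool shortens port numbers.

**Lemma 2.1.** *Suppose a procedure selects at most $K$ of the $w$-bit ports at each node. The edges selected at both ends form a port graph with ports $1,\dots,K$, at additional overhead $O(w)$.*

*Proof.* Number the selected ports in increasing order. To use port $i$, cross the $i$th selected edge. If the return port is selected, report its number. Otherwise walk back and report that $i$ is unused. ∎

The second tool provides centers. Its proof, in Appendix A, adapts the gradually increasing independence of Celis et al. [CRSW13].

**Lemma 2.2.** *Let $p\le w$ be sufficiently large, and suppose $k=2^{\lceil20w/p\rceil}\ge w^{10}$. A seed of $O(w)$ bits defines $O(\log p)$ sets of $w$-bit labels, called* samples, *for each level $0<j<p$. Membership is decidable in space $O(w)$. The only sample of level $0$ contains all labels.*

*For every undirected graph with positive weights and distinct $w$-bit labels, there are a seed and sets $V=A_0\supseteq\dots\supseteq A_p=\emptyset$ with the following property, where $r_b(u)=d(u,A_b)$. If $a<b$ and $3\rho<r_b(u)$, then every node of $A_a\cap B(u,\rho)$ belongs to a sample of level in $[a,b)$ that has at most $k^{b-a+3}$ nodes in $B(u,\rho)$.*

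The sets $A_j$ are used only in the analysis.

## 3 Deterministic Refinement of Distance Estimates

**Definition 3.1.** A *layered instance* of depth $\beta\ge2$ and width $w\ge\log\beta$ has at most $2^w$ points, divided into layers $0,\dots,\beta$. There is an arc of finite weight $c(y,z)\ge0$ whenever $y$ is in an earlier layer than $z$. Estimates $\tilde d$ for these pairs have *error* $\gamma$ if $d\le\tilde d\le e^\gamma d$. All numbers have at most $2^w$ bits.

**Theorem 3.2.** *There is a procedure* Refine *that, given a layered instance and estimates of error $\gamma\in(0,2]$, computes estimates of error $\gamma/8$ with $O(\log(4/\gamma))$ significant bits. Its overhead is $f(\beta)w$, where $f(\beta)=2^{O(\log^*\beta)}$.*

The proof is by induction on $\beta$. For bounded $\beta$ we enumerate all paths. For large $\beta$ we put $h=\lceil\log\beta\rceil$ and show that $f(\beta)=O(f(h))$.

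### 3.1 Tracking Changing Weights

We use the induction hypothesis through the following lemma. Think of $c_\tau$ as weights that improve with a *delay* $\tau$, where a larger delay costs more space. The lemma says that a bound proportional to $\tau^{-\gamma/2}$ passes through a shortest-path computation unchanged.

**Lemma 3.3.** *Assume Theorem 3.2 for depth $\beta$. Let $g,\lambda,\Delta$ be positive integers and $0<\gamma\le2$. For each positive multiple $\tau\le\Delta+2g$ of $g$, let $c_\tau$ be nonnegative weights on the complete digraph on a set $U$. Suppose $c_g$ is at most $e^\gamma$ times the distance under $c_g$. Suppose also that $|U|$, $\beta$, $\Delta$, and all bit lengths are $2^{O(g\lambda)}$. Then we can compute values $D(y,z)$, with $O(\log(4\Delta/\gamma))$ significant bits, such that:*

1. *$D$ is at least the distance under $\min_\tau c_\tau$.*
2. *Let $Q$ be a $y$–$z$ walk with at most $\beta$ arcs. If $c_\tau(e)\le a(e)\tau^{-\gamma/2}$ for all $e\in Q$ and all $\tau$, then $D(y,z)\le\Delta^{-\gamma/2}\sum_{e\in Q}a(e)$.*
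3. *For some $F=O(f(\beta)\lambda)$, the overhead is at most $F(\Delta+3g)$, and at most $F(\Delta+3g-\tau)$ bits are held while reading $c_\tau$.*

*Proof.* By taking minima, assume $c_\tau$ is nonincreasing in $\tau$. Let $j=\lceil\Delta/g\rceil+1$, and slow the weights down:
$$\bar c_1=c_g,\qquad \bar c_{i+1}=\max\Big(c_{(i+1)g},\ \frac{\bar c_i}{1+\gamma/(2i)}\Big).$$
These weights are nonincreasing in $i$. Unrolled, $\bar c_i$ is a maximum of known multiples of $c_g,\dots,c_{ig}$, so it has overhead $O(g\lambda)$.

Take $\beta+1$ layers, each a copy of $U$, with weights $\bar c_i$ between any two layers and weight zero between copies of one point. *Run $i$* applies Refine to this instance. Run 1 uses $c_g$ as its estimates, and run $i+1$ uses the output of run $i$.

We claim that run $i$ has error at most $\gamma/(4i)$. This holds for $i=1$. If it holds for $i$, then the estimates given to run $i+1$ have error at most $\gamma/(4i)+\gamma/(2i)\le\gamma/i$. Its output therefore has error $\gamma/(8i)\le\gamma/(4(i+1))$.

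Let $D$ be the output of run $j$ between the first and last layers. Property 1 is immediate. For property 2, the inequality $1+\gamma/(2i)\ge(1+1/i)^{\gamma/2}$ gives $\bar c_i(e)\le a(e)(ig)^{-\gamma/2}$ by induction, and
$$e^{\gamma/(4j)}(jg)^{-\gamma/2}\le((j-1)g)^{-\gamma/2}\le\Delta^{-\gamma/2}.$$
Finally, each run holds at most $Fg$ bits, and $c_{ig}$ is read only by runs $i,\dots,j$. At that moment at most $j-i+1$ runs are on the stack. Since $jg\le\Delta+2g$, property 3 follows. ∎

### 3.2 Normalizing the Instance

Fix the pair $s,t$ to be estimated. If $\tilde d(s,t)=0$, the answer is zero. Otherwise replace $c$ by $\min(c,\tilde d)$, which changes no distance, and scale so that $\tilde d(s,t)=\beta$. It now suffices to overestimate $d(s,t)$ by at most $\eta\gamma\beta$, for a sufficiently small absolute constant $\eta$. Round $\gamma$ up to a power of two, and apply four transformations, each of overhead $O(w)$.

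**Bounding the weights.** Add the difference of the layers to every weight and estimate, and cap the results at $2\beta$. Give the value $2\beta$ to all missing arcs. We now have a complete digraph with weights in $[1,2\beta]$ and estimates of error $\gamma$. The distance $d(s,t)$ has grown by a known amount.

**Magnifying small errors.** If $\gamma<1/(8\beta)$, let $A=1/(8\gamma\beta)$ and $\phi(z)=\tilde d(s,z)$, with $\phi(s)=0$. Replace each weight or estimate $x$ of a pair $(y,z)$ by
$$Ax-(A-1)(\phi(z)-\phi(y)).$$
Distances transform in the same way. Since $\phi(z)-\phi(y)\le d(y,z)+2\gamma\beta$, the new distances satisfy $d'\ge d-1/4\ge3d/4$. The new estimates exceed them by at most $2A\gamma d\le d'/(3\beta)$, and the estimate for $(s,t)$ is unchanged. Cap again at $2\beta$ and continue with $\gamma'=1/\beta$. An additive error $\eta\gamma'\beta$ in the new instance is an error $8\eta\gamma\beta$ in the old one.

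**Rounding.** Round weights and estimates up to multiples of $2^{-2h}$. This adds $O(1/\beta)=o(\gamma\beta)$ to $d(s,t)$. The error remains $\gamma$, because the preceding steps leave $e^\gamma d-\tilde d=\Omega(1/\beta)$ whenever $d<2\beta$.

**Subdividing.** Cut every arc into $2^{h+1}$ equal parts. Give each ordered pair of the resulting points the weight of the direct route: finish the current arc, take one original arc if necessary, and continue to the target. If the target lies ahead on the same arc, go straight to it. Define estimates from $\tilde d$ by the same formula. They still have error $\gamma$.

We are left with at most $2^{4w}$ points and numbers of $O(h)$ bits. There is a shortest $s$–$t$ path $P_0,\dots,P_\ell$ whose steps have weights in $[3/4,3]$, with $\ell=\Theta(\beta)$ and $\ell\le3\beta$.

### 3.3 A Formula with Short Paths

Let $q=\Theta(h/\log h)$ be the least integer with $h^{q-1}\ge3\beta$, and let $\lambda=\lceil4w/q\rceil=\Omega(\log h)$. Order the points by a pairwise independent hash function with $4w$-bit values, breaking ties by name. In this order, form the lists
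$$L_i(y,y')=\{z:\ \tilde d(y,z)+\tilde d(z,y')\le\tilde d(y,y')+17\gamma h^i\}.$$

We define a value $Z_i(y,y',K)$, where $K$ is a *budget*. Let $Z_0=c$. For $i\ge1$ and $g=1,2,4,\dots$, let $U_g$ consist of $y$, $y'$, and the first $2^{g\lambda}$ points of $L_i(y,y')$. If $2g-1>K$, put $W_g=\tilde d$. Otherwise let $W_g$ be the $h$-hop distances on $U_g$ under the weights
$$\min\big(W_{2g}(z,z'),\ Z_{i-1}(z,z',K-2g+1)\big).$$
We call this a *gate of gap $g$*. Finally, put $Z_i(y,y',K)=W_1(y,y')$.

All these values lie between $d$ and $\tilde d$. The gaps along any chain of gates sum to at most $K$.

**Lemma 3.4.** *For every constant $\eta>0$ and sufficiently large $\beta$, there is a budget $K=O(q)$ such that $Z_q(s,t,K)\le d(s,t)+\eta\gamma\beta$ for some hash function.*

*Proof.* Put $P_x=s$ for $x<0$ and $P_x=t$ for $x>\ell$, and let $\pi_x=d(s,P_x)$. The points that can replace $P_x$ within a window of radius $\rho$ form the set
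$$I(x,\rho)=\{z:\ d(P_{x-\rho},z)+d(z,P_{x+\rho})\le\pi_{x+\rho}-\pi_{x-\rho}+\gamma\rho\}.$$
These sets grow with $\rho$, and $I(x,0)=\{P_x\}$.

For $z\in I(x,\rho)$ write $\pi(z)=\pi_{x-\rho}+d(P_{x-\rho},z)$, so that $|\pi(z)-\pi_x|\le5\rho$. If also $z'\in I(x',\rho')$ and $x+\rho\le x'-\rho'$, then
$$\pi(z')-\pi(z)-\gamma\rho'\ \le\ d(z,z')\ \le\ \pi(z')-\pi(z)+\gamma\rho.\tag{1}$$
The upper bound follows the path between the two windows. The lower bound holds because the route $P_{x-\rho},z,z',P_{x'+\rho'}$ is no shorter than the path.

**Waypoints.** Choose a uniformly random integer $0\le\zeta<h^{q-1}$. The *rank* of $x\in[-\zeta,h^q-\zeta]$ is the largest $i\le q$ such that $h^i$ divides $x+\zeta$. Consecutive positions of rank at least $i$ bound an *$i$-interval*.

Let $\rho_x=\lfloor h^{\mathrm{rank}(x)-3}\rfloor$, except that $\rho_x=0$ at the two ends. Let the waypoint $z_x$ be the first point of $I(x,\rho_x)$. We have
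$$\sum_x\rho_x\le qh^{q-3}\le3\beta q/h=o(\beta).\tag{2}$$
Call an $i$-interval *regular* if both its ends have rank at most $i+1$.

Consider a regular $i$-interval whose ends have waypoints $y,y'$, and a position $x$ of rank $i-1$ inside it. All three radii are at most $h^{i-2}$. We claim that
$$I(x,\rho_x)\ \subseteq\ L_i(y,y')\ \subseteq\ I(x,h^{i+1}).\tag{3}$$
For $z$ in the first set, (1) gives $d(y,z)+d(z,y')\le d(y,y')+3\gamma h^{i-2}\le4h^i$. Since $e^\gamma-1\le4\gamma$, passing to estimates adds at most $16\gamma h^i$. For $z$ in the second set, $d(y,z)+d(z,y')\le d(y,y')+33\gamma h^i$. Routing the path through $y,z,y'$ thus lengthens it by at most $35\gamma h^i\le\gamma h^{i+1}$. This proves (3).

**The cost of naming waypoints.** For any integer $x$, let $\psi_i(x)$ be the logarithm of the position, within $L=I(x,h^{i+1})$, of the first point of $I=I(x,\lfloor h^{i-4}\rfloor)$. This quantity does not depend on $\zeta$.

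Consider the lowest $\Theta(a/|I|)$ fraction of hash values, for $a\ge1$. By Chebyshev's inequality, it misses $I$ with probability $O(1/a)$. By Markov's inequality, it contains more than $a^2|L|/|I|$ points of $L$ with probability $O(1/a)$. Hence $\mathbb E\psi_i(x)\le\log(|L|/|I|)+O(1)$. The sum over $i$ telescopes:
$$\sum_{i=1}^q\mathbb E\psi_i(x)\le5\cdot4w+O(q)=O(q\lambda).\tag{4}$$

By (3), the waypoint $z_x$ above belongs to $U_g$ for some $g\le g_i(x):=2+2\psi_i(x)/\lambda$. At level $i$, charge each of the $\ell$ steps the amount $2\max(g_i(x),g_i(x'))$, where $[x,x']$ is the $(i-1)$-interval containing it.

Each of $x,x'$ is uniform over $h^{i-1}$ positions next to the step. Summed over all steps, each position therefore occurs at most twice in expectation. If $h^{i-1}\le\ell$, all these positions lie in $[-\ell,2\ell]$. The remaining $O(1)$ levels charge a step $O(q)$ each. By (4), the expected total charge is $O(\ell q)$.

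Call a step *lost* if its total charge exceeds $K$ or it lies in an irregular interval. The latter has probability at most $2q/h=o(1)$. For some hash function and shift, at most $(O(q/K)+o(1))\ell$ steps are lost.

**The value of the formula.** Expand $Z_q(s,t,K)$ from the top. In a regular $i$-interval, keep its two ends and those waypoints of rank $i-1$ that lie in some $U_g$ allowed by the current budget. Downward induction on $g$ shows that $Z_i$ is at most the sum of $Z_{i-1}$ over consecutive kept waypoints. The budget of such a pair drops by less than $2g$, where $U_g$ is the first set containing both.

If the pair bounds a regular $(i-1)$-interval, continue the expansion. Otherwise bound its value by $\tilde d$; all steps between the two waypoints are then lost. Regular $0$-intervals are evaluated exactly.

By (1), the distances between consecutive final waypoints sum to at most $d(s,t)+\gamma\sum\rho_x$. The uses of $\tilde d$ add $O(\gamma)$ times the sum of $\sum\rho_x$ and the number of lost steps. The lemma follows from (2) when $K/q$ is a large constant. ∎

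### 3.4 Evaluating the Formula

Let $M=CK$ for a large constant $C$. For a gate $X$, let $\Phi(X)\le K$ be the largest sum of gaps along a chain starting at $X$.

To evaluate a gate of gap $g$ *at delay $\Delta$*, apply Lemma 3.3 with depth $h$. The weights $c_\tau$ are those in the definition of the gate, with its children evaluated at delay $\tau$. The values $c$ and $\tilde d$ are read directly. Return the minimum of $D$ and $\tilde d$. By induction all values lie between $d$ and $\tilde d$, so the hypothesis on $c_g$ holds.

Properties 2 and 3 give two further statements by induction, for every $1\le\Delta\le M-2\Phi(X)$:

- the computed value is at most $(M/\Delta)^{\gamma/2}$ times the value of the gate;
- the gates on the stack hold at most $F(\Delta+3\Phi(X))$ bits.

Indeed, a child is read at a delay $\tau\le\Delta+2g$, and its $\Phi$ is at most $\Phi(X)-g$.

A gate refers to points only by their positions in its own list. To read $c$ or $\tilde d$, we decode these positions from the top gate downward, scanning one list at a time. This holds $O(1)$ points and calls only the inputs of Refine, so it adds $O(w)$ bits once.

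Evaluate the top gate at delay $M-2K$ and take the minimum over all hash functions. This loses a factor $1+O(\gamma/C)$ against Lemma 3.4. Undo the normalization and round up. The overhead is $O(FM+w)=O(f(h)w)$, which proves Theorem 3.2. ∎

**Corollary 3.5.** *In a directed graph with polynomially bounded positive integer weights, given a procedure for $2$-approximate distances between all pairs, we can compute $(1+\epsilon)$-approximate distances with overhead $2^{O(\log^*n)}\log n\log(2/\epsilon)$.*

*Proof.* We may assume $\epsilon\ge1/(2nW)$, since at that accuracy rounding down gives the exact distance. Cap the estimates at $4nW$. Take $n+1$ copies of the node set as layers. Give each pair the minimum of its edge weight and its estimate. Apply Refine $\lceil\log_8(4/\epsilon)\rceil$ times. ∎

## 4 Small-Space Algorithm on Undirected Graphs

It remains to compute a 2-approximation. For the induction we need a statement that also covers graphs with repeated labels.

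**Theorem 4.1.** *Let $\beta\ge2$ and $w\ge h=\lceil\log\beta\rceil$. Let $H$ be a port graph with $w$-bit ports and labels, and integer weights in $[1,\beta]$. There is a procedure* Explore, *of overhead $f'(\beta)w$ with $f'(\beta)=2^{O(\log^*\beta)}$, that implements a port graph $H'$ on the same nodes with $O(w)$-bit ports. Each operation keeps the walker within $2^{h^2}$ hops of its start in $H$. If the labels are distinct, then also:*

1. *every edge of $H'$ weighs at least the distance between its ends in $H$;*
2. *any two nodes at distance $0<d\le\beta$ are joined in $H'$ by an edge of weight at most $2d$;*
3. *each operation keeps the walker within distance $\beta^{1.1}$ of its start.*

For bounded $\beta$, let the edges of $H'$ be all walks of weight at most $\beta$, named by their port sequences. For large $\beta$, set
$$p=\lceil h/\log h\rceil,\qquad k=2^{\lceil20w/p\rceil},\qquad\sigma=h^3,\qquad\beta'=h^{10}.$$
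Then $k\ge w^{10}$ and $p\log k=O(w)$. We show that $f'(\beta)=O(f'(\beta')+f(\beta'))$.

Section 4.1 defines ideal overlays, which serve only the analysis. Section 4.2 computes graphs that approximate them.

### 4.1 A Hierarchy of Overlay Networks

Assume the labels are distinct, and take $A_j$ and $r_j$ from Lemma 2.2. Note that $|r_j(u)-r_j(v)|\le d(u,v)$ whenever these values are finite.

A walk of length $\ell$ is *$b$-short* if $\sigma\ell<r_b(x)$ for each of its nodes $x$. A pair $u,v$ is *$b$-local* if $4\sigma d(u,v)<r_b(u)$. For such a pair, every walk from $u$ of length at most $2d(u,v)$ is $b$-short.

For $0\le a<b\le p$ we define two ideal graphs on $A_a$. The overlay $O(a,b)$ will join $b$-local pairs by nearly shortest paths. The graph $T(a,b)$ will join them by single edges. Each is built from its *children*:

| Graph | Children |
|---|---|
| $O(0,b)$ | none |
| $O(m,b)$ with $m>0$ | $O(a,b)$ and $T(a,m)$, where $a=\max(0,2m-b)$ |
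| $T(a,b)$ with $b-a\ge2$ | $O(a,b)$, $T(a,m)$, and $T(m,b)$, where $m=\lceil(a+b)/2\rceil$ |
| $T(b-1,b)$ | $O(b-1,b)$ |

The graph $O(0,b)$ consists of the $b$-short edges of $H$. The graph $T(b-1,b)$ has an edge of length $\ell$ for each $b$-short path of length $\ell$ in its child.

In the other two cases, consider the $b$-short walks in the union of the children whose ends are distinct nodes of the parent. Such a walk of length $\ell$ gives an edge of length $\ell$ if it has at most $6\kappa(\ell)$ edges. Here $\kappa(\ell)=C\sigma(p^3+\log\ell)$, for a large constant $C$. No edge is shorter than the distance between its ends.

**Lemma 4.2.** *$T(0,p)$ joins every connected pair of distinct nodes $u,v$ by an edge of length at most $\frac43d(u,v)$.*

*Proof.* Let $\eta=1/(4p^3)$. When treating the index $b$, put $\alpha=(1+\eta)^{p^2(b-1)}$. Define the *charge* of an edge $xy$ of length $\ell$ as $\max(d(x,y),\ell/\alpha)$. Replacing a walk by one edge of the same length does not increase its charge.

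We prove two claims by induction from children to parents, for all $b$-local pairs of distinct nodes $u,v\in A_a$. Write $d=d(u,v)$.

- **(O)** $O(a,b)$ has a $u$–$v$ path of charge at most $(1+\eta)^ad$.
- **(T)** $T(a,b)$ has an edge $uv$ of charge at most $(1+\eta)^{p(b-a)}d$.

These charges imply lengths of at most $(1+\eta)^{p^3}d\le\frac43d$. As $r_p=\infty$, the lemma follows from (T). Claim (O) is clear for $a=0$, and it implies (T) for $a=b-1$.

For the other cases, fix $a<m<b$ and work in $J=O(a,b)\cup T(a,m)$. We show:

> $(*)$ $J$ has a $u$–$v$ walk of charge at most $(1+\eta)^{a+1}d$ whose visits to $A_m$ cut it into pieces such that a piece of length $\ell$ has at most $\kappa(\ell)$ edges.

**Taut paths.** By (T) for the smaller index $m$, every $m$-local pair of $A_a$ has an edge in $J$ whose charge equals its distance. We can therefore shortcut any path, without increasing its charge, to a path $x_0,\dots,x_j$ in which no pair $x_i,x_{i+2}$ is $m$-local. Call this path *taut*. If its charge is $\Lambda$, then
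$$\sum_{i\le j-2}r_m(x_i)\le4\sigma\sum_{i\le j-2}d(x_i,x_{i+2})\le8\sigma\Lambda.\tag{5}$$

**Reaching a center.** Let $x\in A_a$ and $\rho=r_m(x)>0$, and suppose $4\sigma\rho<r_b(x)$. By (O), a path of charge at most $2\rho$ leads from $x$ to $A_m$. Stop it at the first node $x'$ with $r_m(x')\le\rho/2$, and make it taut. By (5), it has $O(\sigma)$ edges.

Since $r_b(x')>(4\sigma-2)\rho\ge4\sigma r_m(x')$, we may repeat this from $x'$. We reach $A_m$ with charge at most $4\rho$ and $O(\sigma(1+\log\rho))$ edges.

**Proof of $(*)$.** Make the path from (O) taut, and let $\Lambda\le2d$ be its charge. By (5), in some residue class of the indices $i\le j-2$ modulo $\lceil64\sigma/\eta\rceil$, the values $r_m(x_i)$ sum to at most $\eta\Lambda/8\le d/4$.

These nodes satisfy $r_b(x_i)>(4\sigma-2)d\ge4\sigma r_m(x_i)$. Insert a round trip to $A_m$ at each of them. This adds charge at most $\eta\Lambda$. Each piece consists of $O(\sigma/\eta)$ path edges and at most two one-way trips. A trip from $x$ has length at least $r_m(x)$, so $(*)$ follows.

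**Completing the induction.** If $u,v\in A_m$, each piece with distinct ends is an edge of $O(m,b)$. Since $a+1\le m$, this gives (O).

For (T), group the visits to $A_m$ by the charge accumulated since $u$, using four ranges of length $d/2$. The first and last visits $x,y$ in a group satisfy $d(x,y)\le d/2$, so they form a $b$-local pair. Replace the walk between them by an edge of $T(m,b)$, or delete it if $x=y$.

At most five pieces and four new edges remain. Their total charge is at most
$$(1+\eta)^{a+1+p(b-m)}d\le(1+\eta)^{p(b-a)}d.$$
They therefore give the required edge of $T(a,b)$. ∎

Edges of $T(b-1,b)$ may stand for very long paths, so we also index by length. A *table* is an ideal graph together with an integer $0\le i\le p+1$. Its *ideal edges* are those of length at most $\min(h^i,2\beta)$.

The children of a table have the same index $i$. In addition, for $i\ge1$, the table $(T(b-1,b),i)$ has the child $(T(b-1,b),i-1)$. A path of length at most $h^i$ splits greedily into at most $2h+1$ parts, each a single edge or of length at most $h^{i-1}$. Hence every ideal edge of a non-leaf table is a $b$-short walk of at most
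$$\beta_0=6\kappa(2\beta)=O(h^6)$$
ideal edges of its children.

The *gap* of a table with indices $a,b$ is $g=b-a$. Define its *height* $\Phi$ as $0$ for the leaves $O(0,b)$, as $4b-g+i$ for the other $O$-tables, and as $4b+2g+i$ for the $T$-tables.

**Lemma 4.3.** *Heights are at most $8p$. If $Y$ is a child of a table $X$ of gap $g$, then $Y$ has gap at most $2g$ and $\Phi(Y)\le\Phi(X)-g$.*

*Proof.* Only the last inequality needs checking. It is clear for leaf children and for the child with index $i-1$, so we omit $i$.

An $O$-table has $\Phi-g=4b-2g$. Its non-leaf $O$-child has gap $2g$ and height $4b-2g$. Its $T$-child has height at most $4(b-g)+2g$.

A $T$-table has $\Phi-g=4b+g$. Its $O$-child has height at most $4b-g$. For $g\ge2$, its $T$-children have heights $4b+2\lfloor g/2\rfloor$ and $4b-4\lfloor g/2\rfloor+2\lceil g/2\rceil$. ∎

### 4.2 Computing the Overlays

Let $M=160p$ and $\xi=1/(80p)$, and fix a seed for Lemma 2.2. We implement each table $X$ as a port graph with at most $k^{g+4}$ ports per node. Its edges are fixed. Their weights depend on a delay $1\le\Delta\le M-2\Phi(X)$ and may be infinite.

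Let $X$ be a non-leaf table with indices $a,b$ and gap $g$. Let $a'\ge b-2g$ be the least first index of its children. Write $J_\tau$ for the union of the implemented children, with their weights at delay $\tau$.

**Step 1: Finding candidate edges.** A *guess* $\chi$ consists of:

- a power of two $\mu\in[1/\beta',\beta]$;
- a set $\Gamma$ of samples with levels in $[a',b)$;
- a prime of $O(g\log k)$ bits.

A guess has $O(g\log k)$ bits. Form $H_\chi$ from $J_g$ by replacing each weight $x$ by $\lceil x/\mu\rceil$. Keep an edge only if this value is at most $\beta'$ and both ends belong to samples in $\Gamma$. Reduce the labels modulo the prime.

Apply Explore to $H_\chi$ with parameters $\beta'$ and $O(g\log k)$, and call the result $C_\chi$. The labels of $H_\chi$ may collide, so we use the edges of $C_\chi$ but ignore their weights.

**Step 2: Obtaining reliable initial weights.** At a node $u$, let $U$ consist of $u$ and its neighbors in $C_\chi$. Name each neighbor by the first port leading to its original, unreduced label. For $y,z\in U$, let $E_\tau(y,z)=\lceil x/\mu\rceil$, where $x$ is the least weight of an edge of $J_\tau$ from one of them to the original label of the other.

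The entries $E_g\le\beta'$ form a graph on $U$ whose node names are distinct and have $O(g\log k)$ bits. Apply Explore to it, using these names as labels and a new walker stored on the stack.

Let $c_g$ be the minimum of $\beta'$, $E_g$, and the resulting edge weights. It lies between the metric $\min(\beta',d_U)$ and twice that metric, where $d_U$ is distance in this graph. Put $c_\tau=\min(c_g,E_\tau)$.

**Step 3: Tracking.** Apply Lemma 3.3 with $\gamma=2$, $\lambda=\log k$, and depth $\beta'$. If $D(u,v)<\beta'$, propose the value $\mu D(u,v)$ for $v$. Let $x_\Delta(u,v)$ be the least proposal for the label of $v$, over all guesses.

**Step 4: Pruning.** Take the union of all $C_\chi$, including the guess in each port number. For each neighboring label other than its own, $u$ considers one edge. It takes the edge with the least port at the end with the smaller label, breaking any ties by its own ports.

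The node $u$ selects the edge to $v$ if $x_1(u,v)\le4M\beta$ and some sample $Y\ni v$ with level in $[a,b)$ satisfies
$$\big|\{v'\in Y:\ x_1(u,v')\le x_1(u,v)\}\big|\le k^{g+3}.\tag{6}$$
Each sample accounts for at most $k^{g+3}$ selections, so there are at most $k^{g+4}$ in total. Apply Lemma 2.1. The weight of a surviving edge at delay $\Delta$ is $\min(x_\Delta(u,v),x_\Delta(v,u))$.

For a leaf, perform only Step 4, directly on $H$. Here $x_\Delta(u,v)$ is the least weight of an edge from $u$ to the label of $v$.

These steps define a valid port graph even if the labels of $H$ repeat. If they are distinct, no weight is below the distance between its ends, whatever the seed. This follows by induction: a value $D<\beta'$ is at least the weight of a path of entries below $\beta'$, and each such entry, multiplied by $\mu$, bounds a distance in $H$ from above.

**Lemma 4.4.** *Suppose the labels are distinct and the seed is that of Lemma 2.2. For every ideal edge $uv$ of $X$, of length $\ell$, the implemented table has an edge $uv$. Its weight at delay $\Delta$ is at most $(1+\xi)^{\Phi(X)}\ell M/\Delta$.*

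*Proof.* We use induction on height, noting that $(1+\xi)^{\Phi(X)}\le e^{0.1}$. We first prove the bound for $x_\Delta(u,v)$. It is clear for leaves.

For other tables, let $Q$ be the walk of ideal child edges that forms $uv$. Choose $\mu$ with $4M\ell<\mu\beta'\le8M\ell$, and put $\rho=2\mu\beta'^{1.1}\le16Mh\ell$. Since $Q$ is $b$-short and $M=O(h)$, we have $3\rho\le\sigma\ell<r_b(u)$.

Let $\Gamma$ consist of the samples with level in $[a',b)$ that have at most $k^{2g+3}$ nodes in $B(u,\rho)$. By Lemma 2.2 they cover $Q$. Together they have at most $k^{2g+4}$ nodes in that ball. The differences of their labels have at most $wk^{4g+8}$ prime factors in total, so some allowed prime keeps these labels distinct. This fixes $\chi$.

Consider the subgraph of $H_\chi$ induced by its ball of radius $2\beta'^{1.1}$ around $u$. It lies in $B(u,\rho)$, so its labels are distinct. By property 3 of Theorem 4.1, Explore started at $u$ on this subgraph stays within distance $\beta'^{1.1}$. All edges of $H_\chi$ at the visited nodes belong to the subgraph. The execution on $H_\chi$ is therefore identical.

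By induction, $Q$ has weight at most $2M\ell/\mu+\beta_0\le\beta'$ in $H_\chi$. By property 2 of Theorem 4.1, all its nodes belong to $U$.

Write $\theta=(1+\xi)^{\Phi(X)-1}$. An edge $e$ of $Q$ of ideal length $\ell_e$ satisfies
$$c_\tau(e)\le\frac{\theta\ell_eM}{\mu\tau}+1\le\Big(\frac{\theta\ell_e}{\mu}+1\Big)\frac M\tau .$$
Also $\beta_0\mu\le8M\beta_0\ell/h^{10}\le\xi\ell$. Lemma 3.3 now gives
$$\mu D(u,v)\le(\theta\ell+\beta_0\mu)\frac M\Delta\le(1+\xi)\theta\ell\,\frac M\Delta .$$
This is less than $\mu\beta'$, so the value is proposed.

It remains to show that the edge survives pruning, for leaves as well. We have $x_1(u,v)\le2M\ell\le4M\beta$ and $3x_1(u,v)<r_b(u)$. Every node counted in (6) lies in $B(u,x_1(u,v))$. Since $v\in A_a$, Lemma 2.2 supplies a sample satisfying (6). The same argument applies at $v$, and both ends consider the same edge. ∎

**Lemma 4.5.** *For some $F'=O((f'(\beta')+f(\beta'))\log k)$, reading a weight of $X$ at delay $\Delta$ has overhead at most $F'(\Delta+4\Phi(X))+O(w)$ over $H$. Crossing an edge obeys the bound for $\Delta=1$.*

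*Proof.* Leaves have overhead $O(w)$. For other tables, choose $F'$ at least as large as the $F$ of Lemma 3.3, and such that everything except tracking holds at most $F'g$ bits. This covers both uses of Explore, the guesses, the return ports, and the comparisons of labels.

While a child $Y$ is read at delay $\tau$, the table thus holds at most $F'(\Delta+4g-\tau)$ bits. By induction, the child holds at most $F'(\tau+4\Phi(Y))+O(w)$ bits. Lemma 4.3 bounds the sum as claimed. Ports depend only on the values at delay 1. ∎

### 4.3 Final Steps

*Proof of Theorem 4.1.* Let $H'$ be the union, over all seeds, of the table $(T(0,p),p+1)$ at delay $\Delta=M-16p=0.9M$. Its ports have $O(w)$ bits. By Lemma 4.5, its overhead is
$$O(F'p+w)=O\big((f'(\beta')+f(\beta'))w\big).$$
Since $\beta'=\lceil\log\beta\rceil^{10}$, this recurrence gives $f'(\beta)=2^{O(\log^*\beta)}$.

Property 1 was shown above. Property 2 follows from Lemmas 4.2 and 4.4, because $h^{p+1}\ge2\beta$ and $\frac43\cdot e^{0.1}\cdot\frac{10}9<2$.

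By induction, an operation on a table calls its children only within $L=2^{O(\log^2h)}$ child edges of its start. A chain has at most $8p+1$ tables. The walker therefore stays within $(L+1)^{8p+1}\le2^{h^2}$ hops in $H$.

If the labels are distinct, every table edge spans distance at most $4M\beta$. The walker then stays within distance $(8p+1)L\cdot4M\beta\le\beta^{1.1}$, which is property 3. ∎

*Proof of Theorem 1.1.* Regard the input as a port graph in which labels are node names and port $v$ leads to node $v$. Theorem 4.1 with $\beta=nW$ and $w=O(\log n)$ gives 2-approximate distances between all pairs. A missing edge of $H'$ means infinite distance. Now apply Corollary 3.5. ∎

## 5 Other Settings

### 5.1 Polynomial Time

With $n^\delta$ space, a constant number of overlays suffices. We build them by combining nearest-neighbor shortcuts [Nan14] with approximate path hitting [HKN16].

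**Theorem 5.1.** *For all constants $\epsilon,\delta>0$, distances in undirected graphs with polynomially bounded positive integer weights can be $(1+\epsilon)$-approximated deterministically in polynomial time and $O(n^\delta)$ space.*

*Proof.* Let $k=\lceil n^{\delta/2}\rceil$ and let $m$ be a large constant. Suppose the nodes and weights of a graph $H$ containing $s,t$ are computable within the stated bounds. Dijkstra's algorithm, stopped early, finds the set $N(v)$ of the $k$ nodes nearest to $v$, or its whole component if that is smaller.

Sample nodes pairwise independently with probability $\Theta(1/\sqrt k)$. The *centers* are $s$, $t$, the sampled nodes, and each $v$ for which $N(v)$ has $k$ nodes, none of them sampled. By Chebyshev's inequality, the expected number of centers is $O(|V(H)|/\sqrt k)+2$. Try all seeds and keep the one giving the fewest.

Join every $v$ to the nodes of $N(v)$ by edges of exact weight. Let $H'$ be the graph of $(m+3)$-hop distances between centers in this augmented graph. It is again computable within the stated bounds.

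Take a shortest $s$–$t$ path $x_0,\dots,x_j$ in the augmented graph with the fewest edges. Then $x_{i+2}\notin N(x_i)$. Hence $x_i$ is a center or has an edge to a center of weight at most $d_H(x_i,x_{i+2})$. These weights sum to at most $2d_H(s,t)$. Inserting round trips at the best residue class modulo $m$ shows that $d_{H'}(s,t)\le(1+4/m)d_H(s,t)$.

After $O(1/\delta)$ repetitions at most $k$ nodes remain, and Dijkstra's algorithm finishes. It suffices to take $m=O(1/(\epsilon\delta))$. ∎

### 5.2 Directed Reachability

The standard layering argument explains the dependence on $\epsilon$ in Theorem 1.1.

**Proposition 5.2.** *Let $\epsilon(n)\ge1/n$ be logspace-computable and tend to zero. If undirected unweighted distances can be $(1+\epsilon(n))$-approximated in space $o(\log n\log(1/\epsilon(n)))$, then directed reachability can be decided in space $o(\log^2n)$.*

*Proof.* Given a digraph on $n$ nodes, add self-loops and let $\ell=\min(n,\lfloor1/\epsilon(n^3)\rfloor)$. Take $\ell+1$ copies of the node set. Join consecutive copies by undirected edges according to the arcs, and pad to $n^3$ nodes.

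The first copy of $u$ is at distance $\ell$ from the last copy of $v$ if $u$ reaches $v$ within $\ell$ steps. Otherwise the distance is at least $\ell+2$. We can thus compute the $\ell$th power of a digraph in space $o(\log n\log\ell)$. Compose this $\lceil\log n/\log\ell\rceil$ times. ∎

## 6 Conclusion and Open Problems

For constant $\epsilon$ and polynomially bounded weights, approximate undirected distance needs at most a factor $2^{O(\log^*n)}$ more space than undirected connectivity. The main open problem is whether this factor can be removed. It arises from a constant loss at each level of the recursions in Theorems 3.2 and 4.1.

A weaker goal is to achieve polynomial time and polylogarithmic space simultaneously. Theorems 1.1 and 5.1 each achieve one of the two.

## Appendix A: Proof of Lemma 2.2

Add isolated nodes until there are $k^{p+2}$. Let $N_b(v)$ be the $k^{b+2}$ nodes nearest to $v$, with ties broken by label. Put $\vartheta=\lceil w/\log p\rceil$.

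We use three published results.

- One can generate $N$ bits, any $m$ of which are within statistical distance $\delta$ of uniform, from a seed of $O(m+\log(1/\delta)+\log\log N)$ bits. Each bit is computable in space linear in the seed length plus $\log N$ [NN93, AGHP92].
- If $X$ is a sum of independent indicators with mean $\mu$, and $t\ge4$ is even, then $\mathbb E(X-\mu)^t\le8(t\mu+t^2)^{t/2}$ [BR94].
- There are explicit expanders of degree $2^{O(\vartheta)}$ whose nontrivial normalized eigenvalues are at most $2^{-\vartheta/2}$ in absolute value. A random walk on $R$ vertices stays in a set of density $2^{-\vartheta/2}$ with probability at most $(2\cdot2^{-\vartheta/2})^{R-1}$ [GG81, AKS87].

**One sample.** We form a sample $Y$ of level $j$ in at most $\log p+1$ independent stages. When $j'$ levels remain, the next stage uses $\lceil j'/2\rceil$ of them. It keeps a node if its $\log(1/q)$ random bits are all zero, where $q=k^{-\lceil j'/2\rceil}$.

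Let $t\ge4$ be the least even integer with $8q^{t/2}\le q2^{-\vartheta}/2$. Generate the bits so that any $t\log(1/q)$ of them are $\delta$-close to uniform, where $2\delta(2/q)^t=q2^{-\vartheta}/2$. The stage uses $O(\vartheta+\log(1/q))$ seed bits, so all stages together use $O(w)$. We use the same seed for all $j$.

Fix a set of $k^{b+2}$ nodes, where $b\ge j$. Say that a stage *deviates* if it keeps less than a $q/2$ or more than a $3q/2$ fraction of the current survivors $S$ of this set.

If no earlier stage deviated, then $\mu=q|S|$ satisfies $\mu q\ge k/(2p)\ge8t$. The $t$th moment of the number kept, taken about $\mu$, differs from its value under independence by at most $2\delta|S|^t$. The stage therefore deviates with probability at most
$$8(8t/\mu)^{t/2}+2\delta(2/q)^t\le q2^{-\vartheta}.$$
If no stage deviates, between $1$ and $k^{b-j+3}$ nodes of the set survive.

**Typical members.** Call $z\in Y$ *typical* if $|Y\cap N_b(z)|\le k^{b-j+3}$ for all $j<b\le p$. Each stage keeps $z$ with probability at most $2q$. Summing over $b$ and over the first deviating stage, $z$ is an atypical member with probability at most $p^{O(1)}k^{-j}2^{-\vartheta}$.

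Hence $N_j(v)$ contains no typical member with probability at most $p^{O(1)}k^22^{-\vartheta}$. For large $p$ this is at most $2^{-\vartheta/2}$.

Now take $R=O(\log p)$ seeds along an expander walk, using $O(w)$ bits in total. By a union bound, some walk gives every $N_j(v)$, for $0<j<p$, a typical member of a sample of level $j$. For $0<a<p$, let $A_a$ consist of the typical members of all samples of level at least $a$. It follows that $B(v,\rho)\subseteq N_b(v)$ whenever $\rho<r_b(v)$.

**The stated property.** Suppose $3\rho<r_b(u)$ and $z\in A_a\cap B(u,\rho)$. Then $r_b(z)>2\rho$, so
$$B(u,\rho)\subseteq B(z,2\rho)\subseteq N_b(z).$$
If $a=0$, the sample of level $0$ has the required property. Otherwise $z\notin A_b$, so $z$ is a typical member of a sample of some level $j\in[a,b)$. That sample has at most $k^{b-j+3}\le k^{b-a+3}$ nodes in $B(u,\rho)$. Removing the isolated nodes changes none of the values $r_b$. ∎

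## References

- [AGHP92] N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.
- [AKS87] M. Ajtai, J. Komlós, E. Szemerédi. Deterministic simulation in LOGSPACE. *STOC*, 1987.
- [ATWZ00] R. Armoni, A. Ta-Shma, A. Wigderson, S. Zhou. An $O(\log(n)^{4/3})$ space algorithm for $(s,t)$ connectivity in undirected graphs. *J. ACM*, 2000.
- [BBRS98] G. Barnes, J. Buss, W. Ruzzo, B. Schieber. A sublinear space, polynomial time algorithm for directed $s$-$t$ connectivity. *SIAM J. Comput.*, 1998.
- [BR94] M. Bellare, J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.
- [CDL01] A. Chiu, G. Davida, B. Litow. Division in logspace-uniform NC¹. *RAIRO Theor. Inform. Appl.*, 2001.
- [CDS26] S. Chakraborty, S. Datta, K. Shandilya. Catalytic space-efficient algorithms for distance and determinant. arXiv:2610.41723, 2026.
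- [CHL01] K. W. Chong, Y. Han, T. W. Lam. Concurrent threads and optimal parallel minimum spanning trees algorithm. *J. ACM*, 2001.
- [Col88] R. Cole. Parallel merge sort. *SIAM J. Comput.*, 1988.
- [CRSW13] L. E. Celis, O. Reingold, G. Segev, U. Wieder. Balls and bins: smaller hash families and faster evaluation. *SIAM J. Comput.*, 2013.
- [FRT04] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.
- [GG81] O. Gabber, Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.*, 1981.
- [HKN16] M. Henzinger, S. Krinninger, D. Nanongkai. A deterministic almost-tight distributed algorithm for approximating single-source shortest paths. *STOC*, 2016. arXiv:1504.07056.
- [Nan14] D. Nanongkai. Distributed approximation algorithms for weighted shortest paths. *STOC*, 2014.
- [NN93] J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 1993.
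- [NSW92] N. Nisan, E. Szemerédi, A. Wigderson. Undirected connectivity in $O(\log^{1.5}n)$ space. *FOCS*, 1992.
- [Rei08] O. Reingold. Undirected connectivity in log-space. *J. ACM*, 2008.
- [Sav70] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.*, 1970.
- [Tan07] T. Tantau. Logspace optimization problems and their approximability properties. *Theory Comput. Syst.*, 2007.
- [Tri08] V. Trifonov. An $O(\log n\log\log n)$ space algorithm for undirected st-connectivity. *SIAM J. Comput.*, 2008.
- [TZ05] M. Thorup, U. Zwick. Approximate distance oracles. *J. ACM*, 2005.
- [TZ06] M. Thorup, U. Zwick. Spanners and emulators with sublinear distance errors. *SODA*, 2006.
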